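\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=26mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\title{A short proof of the strong error bound for the\\
random Fourier features simulation of Volterra processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An elementary proof is given of the theorem of Zarhali and Langren\'e that bounds the
$\mathcal{L}^p$ distance between the Euler scheme of a stochastic Volterra equation and its
random Fourier features (RFF) approximation. The kernel is continuous and positive definite,
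the diffusion coefficient is Lipschitz with linear growth, and the initial value is bounded.
The proof consists of one martingale inequality, derived here from H\"older's inequality, and
one induction along the time grid. It requires neither stochastic calculus nor a separate
moment theorem. For $M$ independent frequencies drawn from the spectral law, the $p$th moment
of the error is shown to be $O(M^{-p/2})$ for every $p>0$, with explicit constants that do not
depend on the grid. This contains the original bound and improves its rate whenever $p\neq2$.
The exponent is optimal. Uniformly ergodic frequencies and the stationary fractional Brownian
motion (S-fBM) kernel are treated as complements.
\end{abstract}

\section{Introduction}

A stochastic Volterra equation (SVE) describes a process whose present value is a weighted
record of its past. We consider the equation
\begin{equation}\label{eq:sve}
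X_t=X_0+\int_0^tK(t-s)\,\sigma(s,X_s)\,dW_s,
\end{equation}
where $W$ is a Brownian motion, $X_0$ is bounded, and $\sigma$ is Lipschitz in space with linear
growth. Its Euler scheme $X_N$, analyzed by \citet{RTY}, sums over the whole past at each step,
so that $N$ steps cost $O(N^2)$ operations.

One remedy is to replace $K$ by a kernel for which these sums can be updated recursively.
\citet{AE} use sums of exponentials. For kernels of completely monotone type, \citet{AK} bound
the resulting $\mathcal{L}^2$ error, both for the equation and for its Euler scheme on a uniform
grid. More recently, \citet{CKP} have extended the estimate for the equation to $\mathcal{L}^p$,
$p\ge2$. In these works the approximating kernel is deterministic.

For positive definite $K$, \citet{ZL} use instead an average of $M$ cosines with independent
random frequencies, following \citet{RR}. Their scheme $X_N^M$ costs $O(NM)$ operations. Its main
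guarantee \citep[Theorem~2]{ZL} is that, for $t$ in a compact set,
\begin{equation}\label{eq:ZL}
\sup_{s\in[0,t]}\E\big[|X_N(s)-X_N^M(s)|^p\big]\le
\begin{cases}
C\,M^{-(p-1)}\,e^{Ct}, & 1\le p<2,\\[2pt]
C\,\big(2M^{-(p-1)}+(4^p/M)^{1/2}\big)\,e^{Ct}, & p\ge2.
\end{cases}
\end{equation}
The original proof combines a preliminary moment theorem, a Burkholder--Davis--Gundy (BDG)
inequality for Volterra integrals, the von Bahr--Esseen and Rosenthal inequalities, and
Gr\"onwall's lemma.

The objective of this paper is a simpler proof of~\eqref{eq:ZL}. It rests on two observations.
First, the stronger statement that the $\mathcal{L}^p$ \emph{norm} of the error is $O(M^{-1/2})$
passes from large $p$ to small $p$. Only even integers then matter, and for these one elementary
inequality controls both the sum over the frequencies and the sum over the Brownian increments.
Second, the kernel error is known at time $0$, so it can be moved inside the sum that defines
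$X_N$. The \emph{product} of the kernel error and the scheme, which is the term that drives
$X_N^M-X_N$, can therefore be bounded in the same induction as $X_N^M-X_N$ itself.

The contributions are the following:
\begin{itemize}
\item We prove~\eqref{eq:ZL} from first principles, with both cases replaced by the single bound
$CM^{-p/2}e^{Ct}$, valid for all $p>0$ (Theorem~\ref{thm:main}).
\item We show that the exponent $p/2$ is attained already for $\sigma\equiv1$, for every kernel
with a spectral density (Proposition~\ref{prop:sharp}).
\item We extend the bound, up to a bias term, to frequencies produced by a uniformly ergodic
Markov chain. For the S-fBM kernel and $\sigma$ H\"older in time, we combine it with the Euler
estimate of \citet{RTY} to bound the total error (Section~\ref{sec:sfbm}).
\end{itemize}

Section~\ref{sec:main} defines the schemes, states the main result and compares its proof with the
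earlier ones. Section~\ref{sec:sfbm} deals with dependent frequencies and the S-fBM kernel, and
Section~\ref{sec:conclusion} concludes. The whole proof of the main result is
Appendix~\ref{app:main}. The complements, on which it does not depend, are proved in
Appendix~\ref{app:compl}.

\section{Strong error of the random Fourier features scheme}\label{sec:main}

\subsection{Kernel approximation and discretization schemes}\label{sec:setting}

Let $W$ be an $(\F_t)$-Brownian motion on a filtered probability space, and write
$\|Y\|_p=(\E|Y|^p)^{1/p}$ for $p>0$. Let $K:\R\to\R$ be even, continuous and positive definite,
with $\kappa:=K(0)>0$. By Bochner's theorem, this means that
\[
K(u)=\kappa\int_\R\cos(yu)\,\mu(dy)
\]
for a symmetric probability measure $\mu$, the spectral law. Given random frequencies
$\eta_1,\dots,\eta_M$, define the RFF kernel and its normalized error by
\[
\hat K_M(u)=\frac{\kappa}{M}\sum_{m=1}^M\cos(\eta_mu),\qquad
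\xi(u)=\frac{\hat K_M(u)-K(u)}{\kappa}.
\]
Note that $|K|\le\kappa$ and $|\hat K_M|\le\kappa$. The initial value $X_0\in\mathcal{L}^\infty$
and the frequencies are $\F_0$-measurable. In other words, they are drawn beforehand,
independently of $W$. They may depend on one another.

We assume that, for some $L>0$ and all $t\ge0$, $x,y\in\R$,
\[
\mathcal{H}_1:\quad|\sigma(t,x)|\le L(1+|x|),\qquad\qquad
\mathcal{H}_2:\quad|\sigma(t,x)-\sigma(t,y)|\le L|x-y|.
\]
Fix any grid $0=t_0<\dots<t_N=T_f$, and put $\Delta_i^t=W_{t_{i+1}\wedge t}-W_{t_i}$ for $t_i<t$.
The Euler scheme and the RFF scheme are defined for all $t\in[0,T_f]$ by
\begin{align}
X_N(t)&=X_0+\sum_{t_i<t}K(t-t_i)\,\sigma_i\,\Delta_i^t,
&\sigma_i&:=\sigma\big(t_i,X_N(t_i)\big),\label{eq:euler}\\
X_N^M(t)&=X_0+\sum_{t_i<t}\hat K_M(t-t_i)\,\sigma_i^M\,\Delta_i^t,
&\sigma_i^M&:=\sigma\big(t_i,X_N^M(t_i)\big).\label{eq:rff}
\end{align}
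These are Eqs.~(25) and~(26) of \citet{ZL}, with the integrals of step functions written as sums.
As in their proof, the schemes share the same initial value. Distinct initial values are covered
at the end of Appendix~\ref{app:main}.

\subsection{Quantitative estimates}

The main result, proved in Appendix~\ref{app:main}, is the following.

\begin{thm}\label{thm:main}
In the setting of Section~\ref{sec:setting}, assume $\mathcal{H}_1$ and $\mathcal{H}_2$. Let $p>0$,
let $q\ge p$ be an even integer, and set
\[
\lambda=2q^2\kappa^2L^2,\qquad \varepsilon_q=\sup_{u\in[0,T_f]}\|\xi(u)\|_q .
\]
The following claims hold for all $M\ge1$ and $t\in[0,T_f]$.
\begin{enumerate}
\item Whatever the joint law of the frequencies,
\begin{equation}\label{eq:stab}
\|X_N^M(t)-X_N(t)\|_p\le2\,(1+\|X_0\|_\infty)\,\varepsilon_q\,e^{\lambda t}.
\end{equation}
\item If the frequencies are independent with law $\mu$, then $\varepsilon_q\le2\sqrt{q/M}$ and
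\begin{equation}\label{eq:main}
\sup_{s\in[0,t]}\E\big[|X_N(s)-X_N^M(s)|^p\big]\le C\,M^{-p/2}\,e^{Ct},
\end{equation}
where $C=\max\big\{\big(4\sqrt q\,(1+\|X_0\|_\infty)\big)^p,\ p\lambda\big\}$.
\end{enumerate}
\end{thm}

Eq.~\eqref{eq:main} implies both cases of~\eqref{eq:ZL}, because $p/2\ge p-1$ when $p<2$ and
$p/2\ge1/2$ when $p\ge2$. The rate is strictly better unless $p=2$. For instance, at $p=1$ the
right-hand side of~\eqref{eq:ZL} does not tend to zero. The constant $C$ depends neither on the
grid nor on $T_f$, so one constant serves for all compact sets of times. The additional
integrability conditions on $K$ listed in the original statement are not used.

The next result, proved in Appendix~\ref{app:sharp}, shows that the power of $M$ cannot be improved.

\begin{prop}\label{prop:sharp}
Let $\sigma\equiv1$, suppose that $\mu$ has a density, and let the frequencies be independent with
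law $\mu$. For every grid, $t\in(0,T_f]$ and $p>0$, there is $c>0$ such that
$\|X_N^M(t)-X_N(t)\|_p\ge cM^{-1/2}$ for all $M\ge1$.
\end{prop}

\subsection{Comparison with earlier proofs}

The only earlier proof of~\eqref{eq:ZL} that we know of is the original one
\citep[Appendices~C.1--C.3]{ZL}. The two arguments compare as follows.

\begin{center}
\begin{tabular}{lll}
\toprule
Task & Original proof & Appendix~\ref{app:main}\\
\midrule
Range of $p$ & two regimes & even integers suffice\\
Brownian sums & Volterra BDG inequality, H\"older in time & Lemma~\ref{lem:mart}\\
Kernel error & von Bahr--Esseen and Rosenthal & Lemma~\ref{lem:mart}\\
Moments of the scheme & separate theorem, Gr\"onwall & the induction~\eqref{eq:ind}\\
Kernel error times scheme & factorization of an expectation & the same induction\\
Propagation of the error & Gr\"onwall in each regime & the same induction\\
\bottomrule
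\end{tabular}
\end{center}

The factorization is the delicate point of the original proof. It separates the kernel error from
a function of $X_N^M$, on the grounds that the frequencies are independent of $W$. Since $X_N^M$
itself depends on the frequencies, this step needs a further conditioning argument. Here the
product is estimated as a whole, and the question does not arise.

The closest stability results are Theorem~4.1 of \citet{AK}, for $p=2$ at the points of a uniform
grid, and Theorem~3.8 of \citet{CKP}, for the undiscretized equation with kernels satisfying
regularity conditions. Neither contains~\eqref{eq:ZL}. Their method could be adapted by
conditioning on the frequencies. It would still call for the BDG inequality, an a priori moment
bound and two Gr\"onwall arguments, followed by an average over the frequencies.

Several of our ingredients are classical. Lemma~\ref{lem:mart} is the even case of Theorem~2.1 of
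\citet{Rio}. We prove it by differentiating the squared norm twice, as in \citet{BCL} and
\citet{RX}. Its consequence~\eqref{eq:sum} is a discrete relative of the moment inequality of
\citet{Zakai}. The splitting~\eqref{eq:split} is the usual one, used for example in Proposition~3.1
of \citet{AK}. Exponential weights go back to \citet{Bielecki} and also appear in Lemma~4.1 of
\citet{AK}. What we add is their arrangement into the single induction~\eqref{eq:ind}.

\section{Dependent frequencies and the S-fBM kernel}\label{sec:sfbm}

\subsection{Markov chain sampling}

In practice, \citet{ZL} generate the frequencies by Hamiltonian Monte Carlo. Since
\eqref{eq:stab} does not require independent frequencies, only $\varepsilon_q$ has to be estimated
again. Suppose that $(\eta_m)$ is a Markov chain with transition kernel $P$ and any initial law.
Suppose also that there are a probability measure $\pi$ and constants $R>0$, $\rho\in(0,1)$ with
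\begin{equation}\label{eq:erg}
|P^kh(y)-\pi(h)|\le R\rho^k\qquad\text{for all $k\ge0$, $y\in\R$ and measurable $h$ with $|h|\le1$.}
\end{equation}
This uniform ergodicity is an assumption, which we do not verify for Hamiltonian Monte Carlo. The
law $\pi$ may differ from $\mu$, and we measure the bias by
\[
b=\sup_{u\in[0,T_f]}\Big|\int_\R\cos(yu)\,(\pi-\mu)(dy)\Big|.
\]

\begin{prop}\label{prop:markov}
Under~\eqref{eq:erg}, for every even integer $q\ge2$,
\[
\varepsilon_q\le b+\frac{4R}{1-\rho}\sqrt{\frac qM}.
\]
\end{prop}

The proof, in Appendix~\ref{app:markov}, is one more application of Lemma~\ref{lem:mart}.
Independent sampling from $\mu$ satisfies~\eqref{eq:erg} with $R=2$, any $\rho$, and $b=0$.

\subsection{Total error for the S-fBM kernel}

For $\nu,T>0$ and $0<H\le\frac12$, the S-fBM kernel is
\begin{equation}\label{eq:sfbm}
K(u)=\frac{\nu^2}{2}\Big(1-(|u|/T)^{2H}\Big)_+ .
\end{equation}
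It is even and continuous, and on $[0,\infty)$ it is convex and decreases to zero. It is therefore
positive definite by P\'olya's criterion. Let $\delta_N$ be the mesh of the grid, and assume that
for some $\alpha>0$ and all $s,t\ge0$, $x\in\R$,
\[
\mathcal{H}_3:\quad|\sigma(t,x)-\sigma(s,x)|\le L|t-s|^{\alpha\wedge1}(1+|x|).
\]

\begin{cor}\label{cor:sfbm}
Let $X$ solve~\eqref{eq:sve} with the kernel~\eqref{eq:sfbm}. Assume
$\mathcal{H}_1$--$\mathcal{H}_3$ and~\eqref{eq:erg}. For every $p\ge1$ and $T_f>0$ there is a
constant $C$, independent of the grid and of $M$, such that
\[
\sup_{t\in[0,T_f]}\|X_t-X_N^M(t)\|_p\le
C\Big(\delta_N^{\alpha\wedge\frac12}+b+\frac{R}{(1-\rho)\sqrt M}\Big).
\]
\end{cor}

The proof is in Appendix~\ref{app:sfbm}. Like Proposition~1 and Theorem~6 of \citet{ZL}, the
corollary adds the Euler error of \citet{RTY} to the RFF error. We do not reproduce those two
statements verbatim, because their time exponent is governed by $\alpha\wedge1$, whereas the
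exponent of \citet{RTY} is also limited by the kernel. Appendix~\ref{app:sfbm} shows that the
larger exponent fails for the S-fBM kernel when $H<\frac14$ and $\sigma\equiv1$. This has no bearing
on~\eqref{eq:ZL}.

\section{Conclusion and prospects}\label{sec:conclusion}

For a continuous positive definite kernel, a bounded initial value and a coefficient satisfying
$\mathcal{H}_1$ and $\mathcal{H}_2$, the RFF scheme with independent spectral frequencies lies within
$O(M^{-1/2})$ of the Euler scheme in every $\mathcal{L}^p$, $p<\infty$. One martingale inequality and
one induction suffice to prove it. The induction uses only that both kernels are bounded by
$\kappa$ and known at time $0$. Any sampling rule that reduces $\varepsilon_q$ therefore improves
the bound at once, which suggests studying stratified or quasi-Monte Carlo frequencies.

\appendix

\section{Error of the RFF scheme}\label{app:main}

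\subsection{Supporting result}

\begin{lem}[\citealp{Rio}]\label{lem:mart}
Let $q\ge2$ be an even integer and let $Y_1,\dots,Y_n\in\mathcal{L}^q$ be martingale differences. Then
\[
\|Y_1+\dots+Y_n\|_q^2\le(q-1)\sum_{k=1}^n\|Y_k\|_q^2 .
\]
\end{lem}

\begin{proof}
Put $U=Y_1+\dots+Y_{n-1}$ and $V=Y_n$. It suffices to show that
$\|U+V\|_q^2\le\|U\|_q^2+(q-1)\|V\|_q^2$, and we may assume $\|U\|_q>0$. The polynomial
$f(s)=\E[(U+sV)^q]$ is convex, and $f'(0)=q\,\E[U^{q-1}V]=0$, so $f\ge f(0)>0$. Let $g=f^{2/q}$.
The concavity of $x\mapsto x^{2/q}$ and then H\"older's inequality give
\[
g''\le\tfrac2q\,f^{\frac2q-1}f''
=2(q-1)\,f^{\frac2q-1}\,\E\big[(U+sV)^{q-2}V^2\big]\le2(q-1)\|V\|_q^2 .
\]
Since $g'(0)=0$, it follows that $g(1)\le g(0)+(q-1)\|V\|_q^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Since $\|\cdot\|_p\le\|\cdot\|_q$, it is enough to estimate $\mathcal{L}^q$ norms.

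\begin{enumerate}
\item If each $Z_i$ is $\F_{t_i}$-measurable and $A\ge0$, then
\begin{equation}\label{eq:sum}
\|Z_i\|_q\le2\kappa LA\,e^{\lambda t_i}\ \text{ for all }t_i<t
\qquad\Longrightarrow\qquad
\Big\|\sum_{t_i<t}Z_i\Delta_i^t\Big\|_q\le A\,e^{\lambda t}.
\end{equation}
Indeed, $\Delta_i^t$ is centered Gaussian and independent of $\F_{t_i}$, and a standard Gaussian
variable has $q$th moment $1\cdot3\cdots(q-1)\le q^{q/2}$. By Lemma~\ref{lem:mart} and the identity
$4q^2\kappa^2L^2=2\lambda$, the squared norm of the sum is thus at most
\[
q^2\sum_{t_i<t}\|Z_i\|_q^2\,(t_{i+1}\wedge t-t_i)
\le2\lambda A^2\int_0^te^{2\lambda s}\,ds\le A^2e^{2\lambda t}.
\]

Set $a=(1+\|X_0\|_\infty)\,\varepsilon_q$. We prove by induction along the grid that
\begin{equation}\label{eq:ind}
\sup_{u\in[0,T_f]}\big\|\xi(u)\,(1+|X_N(t)|)\big\|_q\le2a\,e^{\lambda t}
\qquad\text{and}\qquad
\|X_N^M(t)-X_N(t)\|_q\le2a\,e^{\lambda t}.
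\end{equation}
Both bounds hold at $t=0$. Suppose that they hold at $t_0,\dots,t_k$, and let
$t\in(t_k,t_{k+1}]$. By $\mathcal{H}_1$ and $\mathcal{H}_2$, for $i\le k$ and $u\in[0,T_f]$,
\[
\|\xi(u)\,\sigma_i\|_q\le2La\,e^{\lambda t_i},\qquad
\|\sigma_i^M-\sigma_i\|_q\le2La\,e^{\lambda t_i}.
\]
Both variables are $\F_{t_i}$-measurable, because $\xi(u)$ is $\F_0$-measurable. Now
\eqref{eq:euler} and~\eqref{eq:rff} give
\begin{align}
|\xi(u)|\,(1+|X_N(t)|)&\le|\xi(u)|\,(1+|X_0|)
+\Big|\sum_{i\le k}K(t-t_i)\,\xi(u)\,\sigma_i\,\Delta_i^t\Big|,\label{eq:prod}\\
X_N^M(t)-X_N(t)&=\sum_{i\le k}\Big[\kappa\,\xi(t-t_i)\,\sigma_i
+\hat K_M(t-t_i)\,(\sigma_i^M-\sigma_i)\Big]\Delta_i^t.\label{eq:split}
\end{align}
As $|K|,|\hat K_M|\le\kappa$, we may apply~\eqref{eq:sum} with $A=a$ in~\eqref{eq:prod} and with
$A=2a$ in~\eqref{eq:split}. The resulting bounds are $a+ae^{\lambda t}\le2ae^{\lambda t}$ and
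$2ae^{\lambda t}$. This proves~\eqref{eq:ind}, and hence~\eqref{eq:stab}.

\item The variable $M\xi(u)$ is the sum of the $M$ independent centered variables
$\cos(\eta_mu)-K(u)/\kappa$, each bounded by $2$. Lemma~\ref{lem:mart} gives
$\|\xi(u)\|_q^2\le4q/M$. Inserting this in~\eqref{eq:stab} and raising to the power $p$
yields~\eqref{eq:main}.\hfill$\blacksquare$
\end{enumerate}

\paragraph{Distinct initial values.}
If $X_N^M$ starts from another bounded $\F_0$-measurable value $X_0^M$, add $\|X_0^M-X_0\|_q$ to $a$
and take $\lambda=8q^2\kappa^2L^2$. The conclusion of~\eqref{eq:sum} then improves to
$\frac12Ae^{\lambda t}$. This leaves room for the extra term $X_0^M-X_0$ in~\eqref{eq:split}, and
\eqref{eq:ind} follows as before.

\section{Proofs of the complements}\label{app:compl}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Here $D:=X_N^M(t)-X_N(t)=\kappa\sum_{t_i<t}\xi(t-t_i)\Delta_i^t$. The terms are orthogonal, and
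keeping only the first one gives
\[
\|D\|_2^2\ge\frac{\kappa^2\,(t_1\wedge t)}{M}\,\Var\big(\cos(\eta_1t)\big).
\]
The variance is positive because $\mu$ has a density. This settles the case $p\ge2$. For $p<2$,
define $\theta\in(0,1)$ by $\frac12=\frac\theta p+\frac{1-\theta}4$. H\"older's inequality gives
$\|D\|_2\le\|D\|_p^\theta\|D\|_4^{1-\theta}$, and $\|D\|_4=O(M^{-1/2})$ by Theorem~\ref{thm:main}.
The claim follows.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:markov}}\label{app:markov}

We use the classical martingale decomposition given by the Poisson equation, as in \citet{GO}.
Fix $u\in[0,T_f]$, and set $h(y)=\cos(yu)$ and $g=\sum_{k\ge0}(P^kh-\pi(h))$. By~\eqref{eq:erg} the
series converges uniformly, $|g|\le B:=R/(1-\rho)$, and $g-Pg=h-\pi(h)$. Therefore
\[
\sum_{m=1}^M\big(h(\eta_m)-\pi(h)\big)
=g(\eta_1)-Pg(\eta_M)+\sum_{m=2}^M\big(g(\eta_m)-Pg(\eta_{m-1})\big).
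\]
The last sum consists of martingale differences bounded by $2B$. By Lemma~\ref{lem:mart}, the
right-hand side has $\mathcal{L}^q$ norm at most $2B+2B\sqrt{qM}\le4B\sqrt{qM}$. Divide by $M$ and
use $|\pi(h)-K(u)/\kappa|\le b$.\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:sfbm}}\label{app:sfbm}

Write $\zeta(s)=t_i$ for $s\in[t_i,t_{i+1})$, and $d_h(u)=K(u)-K(u+h)$. We use the following special
case of Theorem~2.2(i) of \citet{RTY}. Let $K$ be bounded, let $\gamma=\alpha\wedge\frac12$, and let
$\sigma$ satisfy $\mathcal{H}_1$--$\mathcal{H}_3$. Suppose that, for some $C'$, all grids and all
$t,h\in[0,T_f]$,
\[
\int_0^t\big(d_h(t-s)^2+d_h(t-\zeta(s))^2\big)\,ds\le C'h^{2\gamma},\qquad
\int_0^t\big(K(t-s)-K(t-\zeta(s))\big)^2ds\le C'\delta_N^{2\gamma}.
\]
Then the unique strong solution of~\eqref{eq:sve} satisfies
$\sup_{t\le T_f}\|X_t-X_N(t)\|_p\le C_p\,\delta_N^\gamma$, with $C_p$ independent of the grid. This
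holds for all $p\ge4$, and so for all $p\ge1$.

The kernel~\eqref{eq:sfbm} is nonnegative, nonincreasing and convex on $[0,\infty)$. Thus $d_h$ is
nonincreasing there, with values in $[0,\kappa]$. It follows that
\[
0\le d_h(t-\zeta(s))\le d_h(t-s),\qquad 0\le K(t-s)-K(t-\zeta(s))\le d_{\delta_N}(t-s).
\]
Both conditions are then consequences of
\[
\int_0^\infty d_h^2\le\kappa\int_0^\infty d_h=\kappa\int_0^hK\le\kappa^2h
\le\kappa^2T_f^{1-2\gamma}h^{2\gamma}.
\]
The triangle inequality, Eq.~\eqref{eq:stab} and Proposition~\ref{prop:markov} complete the
proof.\hfill$\blacksquare$

\paragraph{The time exponent.}
Take $\sigma\equiv1$, so that $\mathcal{H}_3$ holds with $\alpha=1$, and a uniform grid of mesh
$\delta\le T$. Given $\F_0$, the variable
\[
X_\delta-X_N^M(\delta)=\int_0^\delta\big(K(\delta-s)-\hat K_M(\delta)\big)\,dW_s
\]
is centered Gaussian. Its variance is at least
\[
\min_{z\in\R}\int_0^\delta(K(u)-z)^2\,du=\kappa^2\,T^{-4H}\Var(U^{2H})\,\delta^{1+4H},
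\]
where $U$ is uniform on $[0,1]$. Hence $\E|X_\delta-X_N^M(\delta)|^p\ge c\,\delta^{p(\frac12+2H)}$,
with $c>0$ independent of $\delta$, of $M$ and of the law of the frequencies. Suppose that
$H<\frac14$ and $p(\frac12-2H)\ge1$. Letting $M\to\infty$ and then $\delta\to0$ rules out any bound
of the form $C\delta^{p-\epsilon}$ plus a term that vanishes as $M\to\infty$, where $\epsilon<1$ and
$C$ is independent of the grid.

\end{document}
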